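\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{SGD Generalizes Better Than Perfectly Tuned GD\\ (Even in Linear Dimension)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that tuning cannot close the generalization gap between full-batch gradient descent (GD) and stochastic gradient descent (SGD), even when the dimension is linear in the sample size. For every sample size $n$ and small $\eps$ we construct one stochastic convex optimization problem in dimension $O(n)$ on which GD needs $\Omega(1/\eps^4)$ iterations to reach excess risk $\eps$. Given $n=\Omega(1/\eps^2)$ examples, SGD needs $O(1/\eps^2)$. The lower bound holds for every sample, and simultaneously for all step sizes, weight decay schedules, momentum parameters bounded away from one, stopping times and averaging schemes. These may be chosen with full knowledge of the sample and the distribution. Earlier lower bounds either require exponential dimension, or concern a constant step size that is fixed before the problem is built. As a consequence, the worst-case excess risk of perfectly tuned GD after $T$ iterations in linear dimension is $\Theta(T^{-1/4}+n^{-1/2})$.
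\end{abstract}

\section{Introduction}

In stochastic convex optimization (SCO) a learner receives $n$ independent convex losses and tries to minimize their common expectation. One pass of SGD reaches excess risk $\eps$ in $O(1/\eps^2)$ steps, whatever the dimension. Amir, Koren and Livni~\cite{AKL} proved that full-batch GD is slower. For every step size $\eta$ and horizon $T$ they gave a problem on which its excess risk is
\begin{equation}\label{eq:akl}
\Omega\Big(\min\Big\{\eta\sqrt T+\frac1{\eta T},\,1\Big\}\Big),
\end{equation}
so that $\Omega(1/\eps^4)$ iterations are required. Their problem has dimension exponential in $n$. They asked whether the dimension can be reduced, and whether such a bound survives dynamic learning rates and other averaging schemes.

The two questions have since been answered separately. Amir, Carmon, Koren and Livni~\cite{ACKL} extended the $\Omega(1/\eps^4)$ bound to all full-batch first-order methods, again in exponential dimension. Schliserman, Sherman and Koren~\cite{SSK} proved \eqref{eq:akl} in polynomial dimension, and Livni~\cite{Livni} proved it in dimension $O(n+T^{1/3})$. In these last two results the step size is constant and the problem may depend on it.

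None of these results says whether a well-tuned GD is slower than SGD when the dimension is comparable to $n$. They leave room for a good schedule, for an adaptive rule, and even for a good constant step size found by validation on the problem at hand. Moreover, the theorem of \cite{ACKL} is false in this regime. If $d$ and $n$ are both of order $1/\eps^2$, a cutting-plane method learns from $\tilde O(1/\eps^2)$ full-batch gradients (Section~\ref{sec:discussion}). A lower bound here must therefore control the algorithm for about $d^2$ iterations in dimension $d$.

\paragraph{Our contributions.}
We answer the two questions together. Theorem~\ref{thm:main} gives a problem in dimension $O(n)$ on which every tuning of GD has excess risk $\Omega(T^{-1/4})$ after $T$ iterations. The problem is fixed first, the sample is drawn next, and the hyperparameters of each iteration are chosen last, in any manner. The output may be any point of the domain in the linear span of the observed gradients. Momentum up to $\beta$ is covered in dimension $O(n/(1-\beta))$. The bound is tight up to constants for $T\le n^2$.

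The same construction gives \eqref{eq:akl} itself on a single problem for all $\eta\in(0,1]$, in dimension $O(n)$ for every $T$, along with a version for varying step sizes (Theorem~\ref{thm:steps}). The table compares the $\Omega(1/\eps^4)$ bounds.

\begin{center}
\begin{tabular}{lll}
\hline
 & methods covered & dimension\\
\hline
Amir et al.~\cite{AKL} & one step-size rule, fixed in advance & exponential in $n$\\
Amir et al.~\cite{ACKL} & any full-batch method, fixed in advance & exponential in $n$\\
Schliserman et al.~\cite{SSK} & one constant step size, fixed in advance & $O(nT+n^2)$\\
Livni~\cite{Livni} & one constant step size, fixed in advance & $O(n+T^{1/3})$\\
Theorem~\ref{thm:main} & all tunings of GD, chosen in hindsight & $O(n)$\\
\hline
\end{tabular}
\end{center}

\paragraph{Our techniques.}
Several parts of the construction come from earlier work. The term that separates empirical from true risk is a homogeneous version of Feldman's function~\cite{Feldman}, indexed by subsets of a finite domain as in Burla and Livni~\cite{BL}. A linear term whose signs reveal the sample appears in \cite{AKL}. Decoding the sample from the iterate through a maximum, and using several copies of Feldman's space, are ideas of \cite{SSK}; see also \cite{Livni}. From \cite{ACKL} we take the idea of pairing the useful direction with a harmful one in every gradient, so that the span of the gradients contains no good point.

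The new part is the mechanism that maintains this pairing. The arguments of \cite{AKL,ACKL,SSK} follow the instability example of Bassily et al.~\cite{Bassily} and spend a fresh direction on each iteration. Livni~\cite{Livni} reuses directions, along a trajectory computed from the known step size. We design a function of a constant number of variables on which short steps make slow progress and long steps are set back by the steps that must follow them. Its analysis is an amortized counting argument that never computes the trajectory, and so applies to all step sizes at once.

\section{Problem Setup and Background}\label{sec:setup}

Let $\W$ be the Euclidean unit ball in $\R^d$ and $\Pi$ the projection onto it. A \emph{problem} consists of a distribution $D$ on a finite set, a loss $f(w;z)$ that is convex and Lipschitz in $w\in\R^d$, and a first-order oracle. The oracle returns a subgradient $\nabla f(w;z)$ that depends only on $(w,z)$. For a sample $S=(z_1,\dots,z_n)\sim D^n$ we write
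\[
F(w)=\E_{z\sim D}f(w;z),\qquad F_S(w)=\frac1n\sum_{j=1}^n f(w;z_j),\qquad \nabla F_S(w)=\frac1n\sum_{j=1}^n\nabla f(w;z_j).
\]
The \emph{excess risk} of $w$ is $F(w)-F^\star$, where $F^\star=\min_\W F$. Our losses are sums of maxima of affine functions. The oracle differentiates each maximum by taking its first maximizing term in a fixed order.

\paragraph{SGD and GD.}
Averaged one-pass SGD, run for $T\le n$ steps of size $\Theta(1/\sqrt T)$, has expected excess risk $O(1/\sqrt T)$ on $O(1)$-Lipschitz problems (see, e.g., \cite{Bubeck}). GD starts at $w_0=0$ and iterates
\begin{equation}\label{eq:gd}
w_{t+1}=\Pi[w_t-\eta_tg_t],\qquad g_t=\nabla F_S(w_t).
\end{equation}
For $\eta_t=\eta$ and $\hat w=\frac1T\sum_{t=1}^Tw_t$, the stability analysis of \cite{Bassily} gives, on the same class of problems,
\begin{equation}\label{eq:upper}
\E F(\hat w)-F^\star=O\Big(\eta\sqrt T+\frac1{\eta T}+\frac{\eta T}n\Big).
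\end{equation}

\paragraph{Tuned GD.}
We give GD more freedom. Starting from $w_0=m_{-1}=0$, let
\begin{equation}\label{eq:tuned}
m_t=\beta_tm_{t-1}+g_t,\qquad w_{t+1}=\Pi\big[\alpha_tw_t-\eta_tm_t-\eta'_tg_t\big],
\end{equation}
where $\alpha_t>0$, $\beta_t\in[0,\beta]$ for some $\beta<1$, and $\eta_t,\eta'_t\ge0$ are not both zero. The coefficients may depend on $S$, $D$ and $f$. This covers all positive schedules, normalized and clipped GD, Polyak and AdaGrad-Norm step sizes, line searches, and heavy-ball and Nesterov momentum in their buffer form. The choice $\alpha_t=1-\lambda\eta_t$ without momentum is GD on $F_S+\frac\lambda2\|w\|^2$. Since the value of $\alpha_0$ has no effect, the regularized method of \cite{AKL} is included.

\paragraph{Bounded memory.}
The proof uses one property of \eqref{eq:tuned}: the weight given to a gradient is mostly settled soon after that gradient is observed.

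\begin{definition}\label{def:run}
A finite sequence of queries $w_0=0,w_1,\dots$, with $g_t=\nabla F_S(w_t)$, is a \emph{run with memory $k$} if for $t\ge1$ we can write
\[
w_t=-\rho_t\sum_{s=0}^{t-1}h_{t,s}\,g_s,
\]
with $\rho_t>0$ and weights $h_{t,0},\dots,h_{t,t-1}\ge0$ not all zero, so that $V_t\le H_t/16$ for every $t$, where
\[
H_t=\sum_{1\le s<t}h_{t,s},\qquad V_t=\sum_{j<t}\ \sum_{1\le s\le j-k}|h_{j+1,s}-h_{j,s}|.
\]
An \emph{output} of the run is any point of $\W$ in the linear span of its gradients.
\end{definition}

Thus a weight may be raised or lowered freely for $k$ iterations, and $V_t$ totals all later changes. The factor $\rho_t$ absorbs projections and weight decay. The queries need not lie in $\W$. For example, the extragradient method has memory $2$, with $V_t=0$. The following lemma is proved in Appendix~\ref{app:memory}.

\begin{lemma}\label{lem:memory}
Every sequence generated by \eqref{eq:tuned}, with or without the projection, is a run with memory $\lceil 3/(1-\beta)\rceil$. If $\beta=0$ it is a run with memory $1$.
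\end{lemma}

\section{Main Results}\label{sec:results}

Both theorems have an integer parameter $N$ that controls the dimension. Throughout we assume
\begin{equation}\label{eq:kappa}
\frac1{\sqrt T}\le\kappa\le1,\qquad\text{where }\kappa=\frac N{2n}.
\end{equation}
The main case is $N=2n$, where $\kappa=1$ and \eqref{eq:kappa} always holds.

\subsection{Tuned Gradient Descent}

\begin{theorem}\label{thm:main}
Let $n,T,k,N$ be positive integers satisfying \eqref{eq:kappa}, and let $d\ge700kN$. There is a $4$-Lipschitz problem in $\R^d$ for which the following holds with probability at least $1-e^{-N/24}$ over $S\sim D^n$, and for every $S$ if $N=2n$. Every output $\hat w$ of every run with memory $k$ and at most $T$ queries satisfies
\[
F(\hat w)-F^\star\ \ge\ \frac{\sqrt\kappa}{110\,T^{1/4}}.
\]
\end{theorem}

Take $n=\Theta(1/\eps^2)$, $N=2n$ and $k$ constant. We obtain a problem in dimension $O(1/\eps^2)$ that SGD solves in $O(1/\eps^2)$ steps with its default step size, and on which no choice of coefficients in \eqref{eq:tuned} succeeds in fewer than $\Omega(1/\eps^4)$ iterations. The theorem also determines the best rate that tuning can achieve.

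\begin{corollary}\label{cor:rate}
Let $d\ge1400kn$. Then, with universal constants,
\[
\sup_{\text{problems}}\ \E_{S\sim D^n}\Big[\inf_{\hat w}F(\hat w)-F^\star\Big]=\Theta\big(T^{-1/4}+n^{-1/2}\big).
\]
The supremum is over $4$-Lipschitz problems in $\R^d$, and the infimum is over all outputs of all runs with memory $k$ and at most $T$ queries.
\end{corollary}

For constant $k$ and $d\le n$, Theorem~\ref{thm:main} gives an iteration bound of $\Omega((d/n)^2/\eps^4)$ once $d$ exceeds a large multiple of $\max\{\eps n,1\}$. The threshold $\eps n$ is optimal up to a logarithm. Carmon, Livni and Yehudayoff~\cite{CLY} show that if $n$ exceeds a large multiple of $(d/\eps)\log(1/\eps)+1/\eps^2$, then with probability at least $3/4$ all $\eps$-minimizers of $F_S$ have excess risk $O(\eps)$. In that range $O(1/\eps^2)$ iterations of GD suffice.

\subsection{One Problem for All Step Sizes}

Our second theorem shows how the risk of \eqref{eq:gd} grows with the step sizes.

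\begin{theorem}\label{thm:steps}
Let $n,T,N$ be positive integers satisfying \eqref{eq:kappa}, and let $d\ge700N$. There is a $1$-Lipschitz problem in $\R^d$ for which the following holds with the same probability as in Theorem~\ref{thm:main}. For all $\eta_0,\dots,\eta_{T-1}\in(0,1]$ and every convex combination $\hat w=\sum_{t=1}^Tq_tw_t$ of the iterates \eqref{eq:gd},
\begin{equation}\label{eq:schedule}
F(\hat w)-F^\star=\Omega\bigg(\kappa\sum_{t=1}^Tq_t\min\Big\{\frac1{\sqrt T}\sum_{s=1}^{t-1}\eta_s,\,1\Big\}\bigg).
\end{equation}
If $\eta_t=\eta$ and $q_t=1/T$ for all $t$, then
\begin{equation}\label{eq:constant}
F(\hat w)-F^\star=\Omega\Big(\kappa\min\{\eta\sqrt T,1\}+\min\Big\{\frac1{\eta T},1\Big\}\Big).
\end{equation}
\end{theorem}

With $N=2n$, \eqref{eq:constant} is the bound \eqref{eq:akl}. It now holds for every sample, on a problem that does not depend on $\eta$, in a dimension that does not depend on $T$. For $\eta>1$, a one-dimensional example in \cite{AKL} already gives constant excess risk.

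\begin{remark}[Other oracles]\label{rem:oracle}
The bounds of \cite{SSK,Livni} hold for every subgradient oracle. Ours do too if, as there, the method is fixed before the problem. Fix a deterministic rule that chooses the coefficients and the output from the observed gradients. Subtract $j\zeta$ from the $j$-th term of each maximum in the loss. Only finitely many points are queried over all samples, so for small $\zeta>0$ the first maximizing term at each of them becomes the only one. The new loss is differentiable at all these points and has the same gradients there. The runs are therefore unchanged under any oracle, while $F$ changes by an arbitrarily small amount.
\end{remark}

\section{Constructions and Proof Overview}\label{sec:overview}

We describe the three ingredients informally and then define the loss.

\paragraph{A span with no good point:}
Let $\gamma\approx1/\sqrt T$ and $\theta\approx\sqrt\gamma$. The true risk decreases at rate $\theta$ along a coordinate $x$. Feldman's function provides a direction $u_A$, determined by the set $A$ of observed examples, along which the true risk increases at a constant rate at no empirical cost. Suppose that every gradient step that moves by $\theta$ along $x$ also moves by $\gamma$ along $u_A$. A combination of such steps with total weight $H$ gains $\theta^2H$ and loses about $\gamma H$. It is then no better than the origin, whose excess risk is about $\theta\approx T^{-1/4}$.

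\paragraph{Staying with the right direction:}
The loss does not know $A$, so it takes a maximum over all candidate sets $B$. A small linear term records the sample in the iterate and breaks ties in favor of $B=A$. However, descending along the terms of $A$ tends to lower them, and then other candidates take over. We need a maximum of linear functions, each with slope $-\gamma$ in a common direction $c$, that stays \emph{nonnegative} during $T$ descent steps of arbitrary sizes. With $T$ variables, $\max_ia_i$ has this property. We need it with $O(k)$ variables.

\paragraph{Making long steps useless:}
For $a\in\R^p$ with mean $\bar a$, and scalars $b,c$, take the maximum of
\[
\underbrace{(a_i-\bar a)+2\gamma b-\gamma c}_{\text{inner terms}}
\qquad\text{and}\qquad
\underbrace{2(a_i-\bar a)-2\gamma b-\gamma c}_{\text{outer terms}},\qquad i\in[p].
\]
Think of the indices $i$ as columns, and of each step as adding weight to a lowest column. The maximum can become negative only if inner terms receive more than $3/8$ of the total weight $H$. But an inner term is active only when the lowest column is within $O(\gamma^2H)$ of the average. Inner steps that keep the columns this flat are short, and $T$ of them add up to a small fraction of $H$. A long inner step raises one column, or at most $k$ columns if the method has memory $k$. The other columns must then be filled by outer steps before an inner term is active again. For $p\gg k$ the inner share thus stays small in both cases.

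\subsection{The Construction}\label{sec:construction}

A run with at most $T$ queries and memory $k>T$ also has memory $T$, so we assume $k\le T$. Set
\[
p=48k,\qquad \gamma=\frac1{160\sqrt T},\qquad 0\le\theta\le\frac{\sqrt{\kappa\gamma}}4.
\]
The value of $\theta$ is chosen in each proof. The distribution $D$ gives mass $1/(2n)$ to each $z\in[N]=\{1,\dots,N\}$, and the remaining mass $1-\kappa$, if any, to an extra point $z=0$.

Choose unit vectors $v_B\in\R^{12N}$, one for each $B\subseteq[N]$, with $\ip{v_B}{v_{B'}}\le1/2$ whenever $B\ne B'$. Normalized random sign vectors work with positive probability: by Hoeffding's inequality a pair fails with probability at most $e^{-3N/2}$, and $4^Ne^{-3N/2}<1$. In $\R^{12N+1}$ put
\[
u_B=\tfrac1{\sqrt2}\,(v_B,1),\qquad u_B^*=\sqrt2\,(v_B,-\tfrac34).
\]
The $u_B$ are unit vectors, and
\begin{equation}\label{eq:code}
0\le\ip{u_B}{u_A}\le1,\qquad \ip{u_A^*}{u_A}=\tfrac14,\qquad \ip{u_B^*}{u_A}\le-\tfrac14\quad(B\ne A).
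\end{equation}

The parameter is $w=(x,y,\sigma,a_1,\dots,a_p,b,c)$, with $x,y\in\R$, $\sigma\in\R^N$ and $a_i,b,c\in\R^{12N+1}$. This takes $2+N+(48k+2)(12N+1)\le653kN$ coordinates, and the loss ignores any others. Write $\bar a=\frac1p\sum_ia_i$. For $B\subseteq[N]$ and $i\in[p]$ define the linear functions
\begin{align*}
r_B(w)&=-\theta x-\gamma y+\frac\gamma{4n}\sum_{j\in B}\sigma(j),\\
\ell_{B,i,1}(w)&=\ip{u_B}{(a_i-\bar a)+2\gamma b-\gamma c}+r_B(w),\\
\ell_{B,i,2}(w)&=\ip{u_B}{2(a_i-\bar a)-2\gamma b-\gamma c}+r_B(w).
\end{align*}
We call $\ell_{B,i,\omega}$ \emph{inner} if $\omega=1$ and \emph{outer} if $\omega=2$. The loss is
\begin{equation}\label{eq:loss}
f(w;z)=\underbrace{\max\Big\{-y,\ \max_{B,i,\omega}\ell_{B,i,\omega}(w)\Big\}}_{\psi(w)}
+\underbrace{\max\Big\{0,\ \max_{B\not\ni z}\ip{u_B^*}{c}\Big\}}_{\phi(w;z)}
+\gamma\Big(\frac1{2n}\sum_{j=1}^N\sigma(j)-\sigma(z)\Big),
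\end{equation}
with the conventions $\phi(w;0)=0$ and $\sigma(0)=0$. In the oracle's order, $-y$ is the first term of $\psi$ and $0$ is the first term of $\phi$. The rest of the order is arbitrary.

The three summands are convex, with Lipschitz constants at most $2.1$, $1.8$ and $2\gamma$. Hence $f$ is convex and $4$-Lipschitz. The last summand has mean zero under $D$. All terms are linear, so the oracle gives the same answer at $w$ and at $\rho w$ for $\rho>0$.

Given a sample $S$, let $A$ be the set of elements of $[N]$ that occur in it, and let
\[
\nu(j)=\frac{\#\{l:z_l=j\}}n-\frac1{2n}\qquad(j\in[N]).
\]
Then $\nu(j)\ge1/(2n)$ on $A$, $\nu(j)=-1/(2n)$ off $A$, and $\|\nu\|\le2$. We view $\nu$ as a vector in the $\sigma$-block, so the last summand of \eqref{eq:loss} has empirical gradient $-\gamma\nu$. Let $e_y$ be the unit vector of the coordinate $y$. The key lemma describes all gradients that a run can observe. It is proved in Appendix~\ref{app:key}.

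\begin{lemma}\label{lem:key}
For every sample and every run with memory $k$ and at most $T$ queries,
\begin{equation}\label{eq:grads}
g_0=-e_y-\gamma\nu,\qquad g_t=\nabla\ell_{A,i_t,\omega_t}-\gamma\nu\quad(t\ge1),
\end{equation}
where $\omega_t\in\{1,2\}$ and the column $i_t\in[p]$ minimizes the load
\[
\mu_t(i)=\sum_{1\le s<t,\ i_s=i}\omega_sh_{t,s}.
\]
\end{lemma}

We record the coordinates of a combination of such gradients. Suppose that $g_0,\dots,g_{t-1}$ have the form \eqref{eq:grads}, and let $w=-\sum_{s<t}h_sg_s$ with real $h_s$. Summing over $1\le s<t$, put
\[
H=\sum_sh_s,\qquad \Lambda=\sum_{s:\,\omega_s=1}h_s,\qquad \mu(i)=\sum_{s:\,i_s=i}\omega_sh_s,\qquad M=\sum_i\mu(i).
\]
Reading off the gradients of the linear functions gives
\begin{equation}\label{eq:coords}
\begin{aligned}
x&=\theta H,& y&=h_0+\gamma H,& \sigma&=\gamma\Big((h_0+H)\nu-\frac H{4n}\one_A\Big),\\
a_i&=\Big(\frac Mp-\mu(i)\Big)u_A,\quad& b&=2\gamma(H-2\Lambda)u_A,\quad& c&=\gamma Hu_A.
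\end{aligned}
\end{equation}

\section{Discussion}\label{sec:discussion}

The upper bound in Corollary~\ref{cor:rate} is attained by plain GD with a constant step size that depends only on $n$ and $T$. In the worst case, then, access to the true risk for the purpose of tuning is worth only a constant factor. We close with the limits of this conclusion and some open questions.

\paragraph{Some restriction on the method is necessary.}
For $\lambda=1/\sqrt n$, the minimizer of $F_S+\frac\lambda2\|w\|^2$ over $\W$ has expected excess risk $O(1/\sqrt n)$~\cite{SSSS}. The center-of-gravity method minimizes this objective to accuracy $n^{-3/2}$ with $O(d\log n)$ full-batch queries~\cite{Bubeck}. By strong convexity its output is within $O(1/\sqrt n)$ of the minimizer, and so has the same order of risk. For $d=O(n)$ this takes $O(n\log n)$ queries, whereas runs with constant memory need $\Omega(n^2)$. So in linear dimension tuned GD is also slower than another full-batch method. In exponential dimension no full-batch method has a better worst-case rate than GD~\cite{ACKL}.

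\paragraph{Memory versus dimension.}
Memory $k$ costs us dimension $O(kn)$. We do not know whether $O(k+n)$ suffices. In particular, we obtain no linear-dimensional bound for momentum that tends to one. Conjugate gradients, quasi-Newton methods and coordinate-wise preconditioners are not covered by Definition~\ref{def:run}. Our notion of memory also differs from the number of stored bits, which is studied for optimization and feasibility problems in \cite{WS,Blanchard}. Definition~\ref{def:run} limits how a method moves, and puts no limit on what it knows.

\paragraph{The role of the oracle.}
When all tunings are treated at once, it matters that the oracle returns the gradient of a single active term. An oracle that averages over all tied columns could return a gradient with no $a$-component, and the counting argument would fail. Remark~\ref{rem:oracle} removes the issue for each fixed method. It is open whether one differentiable loss in linear dimension can defeat all tunings.

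\paragraph{Over-training.}
Our results do not address the term $\eta T/n$ in \eqref{eq:upper}, which exceeds $\eta\sqrt T$ only when $T>n^2$. For this term, Burla and Livni~\cite{BL} prove a lower bound of $\Omega(\min\{\sqrt{\eta T/n^{3/2}},1\})$ in linear dimension when $\eta T>\sqrt n$.

\section{Proofs}\label{sec:proofs}

Both theorems hold on the event
\[
\mathcal E=\{|A|\le3N/4\}.
\]
The number of nonzero examples in $S$ is binomial with mean $N/2$ and is at least $|A|$. The Chernoff bound therefore gives $\Pr(\mathcal E)\ge1-e^{-N/24}$. If $N=2n$, then $|A|\le n=N/2$ and $\mathcal E$ always holds.

\begin{lemma}\label{lem:risk}
On $\mathcal E$, every point $w$ of the form \eqref{eq:coords} satisfies
\[
F(w)\ge\frac{\kappa\gamma}{16}\max\{H,0\}-\theta^2H-\gamma(y+\|c\|).
\]
\end{lemma}

\begin{proof}
The maximum $\psi(w)$ is at least the average of $\ell_{\emptyset,i,\omega}(w)$ over all $i$ and $\omega$. The terms in $a$ and $b$ cancel in this average, so
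\[
\psi(w)\ge-\theta x-\gamma y-\gamma\ip{u_\emptyset}{c}\ge-\theta^2H-\gamma(y+\|c\|).
\]
For $z\in[N]\setminus A$ the set $B=A$ takes part in the maximum defining $\phi(w;z)$. By \eqref{eq:code}, $\phi(w;z)\ge\frac\gamma4\max\{H,0\}$. On $\mathcal E$ these $z$ have total probability at least $\kappa/4$. Finally, $\phi\ge0$ for all other $z$, and the last summand of \eqref{eq:loss} has mean zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Use the loss \eqref{eq:loss} with $\theta=\sqrt{\kappa\gamma}/4$, and assume $\mathcal E$. By Lemma~\ref{lem:key}, every output $\hat w$ has the form \eqref{eq:coords}. Since $\theta^2=\kappa\gamma/16$ and $\|\hat w\|\le1$, Lemma~\ref{lem:risk} gives $F(\hat w)\ge-\sqrt2\gamma$.

The point with $x=4/5$, $y=3/5$ and all other coordinates zero lies in $\W$ and has risk $-\frac45\theta-\frac35\gamma$. By \eqref{eq:kappa}, $\gamma^2/\theta^2=1/(10\kappa\sqrt T)\le1/10$, so $\gamma\le\theta/3$. Therefore
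\[
F(\hat w)-F^\star\ge\tfrac45\theta-\gamma\ge\tfrac7{15}\theta=\frac{7\sqrt\kappa}{15\sqrt{2560}\;T^{1/4}}\ge\frac{\sqrt\kappa}{110\,T^{1/4}}.
\]
This proves the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:rate}}

For the upper bound, run GD for $T'=\min\{T,n^2\}$ iterations with $\eta=(T')^{-3/4}$ and apply \eqref{eq:upper}. The lower bound $\Omega(T^{-1/4})$ is Theorem~\ref{thm:main} with $N=2n$.

For the remaining term, let $z$ be uniform on $[2n]$ and take the linear loss
\[
f(x,\sigma;z)=-\frac x{2\sqrt n}+\frac1{2n}\sum_{j=1}^{2n}\sigma(j)-\sigma(z).
\]
Its risk is $-x/(2\sqrt n)$, and every empirical gradient equals $-(\frac1{2\sqrt n},\nu)$. At least $n$ entries of $\nu$ equal $-1/(2n)$, so $\|\nu\|\ge1/(2\sqrt n)$. Every output thus has $x\le1/\sqrt2$, and excess risk at least $(1-1/\sqrt2)/(2\sqrt n)$.\qed

\subsection{Proof of Theorem~\ref{thm:steps}}

Let $f$ be the loss \eqref{eq:loss} with $k=1$ and $\theta=0$, and let $F$ be its risk. Add one coordinate $\xi$ and use the $1$-Lipschitz loss
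\[
\tilde f(w,\xi;z)=\tfrac1{100}\Big(f(w;z)+\max\{0,\tfrac12-\xi\}\Big).
\]
GD on $\tilde f$ is GD on $100\tilde f$ with step sizes $\eta_t/100\le0.01$. A projection multiplies $(w,\xi)$ by a number in $(0,1]$. The $w$-parts of the iterates therefore form a run with memory $1$ for $f$, and Lemma~\ref{lem:key} applies. So $w_1,\dots,w_T$ have the form \eqref{eq:coords}, with nonnegative weights into which we absorb the projection factors. Let $\bar H_t$ be the resulting value of $H$ for $w_t$. The weight $h_0$ is always at most $0.01$.

\paragraph{Projections occur only when $\bar H_t$ is large.}
Each step adds at most $0.02$ to a column of least load, and projections shrink all loads by a common factor. Hence any two loads differ by at most $0.02$, and $\|(a_1,\dots,a_{48})\|\le0.14$. Also $0\le\xi_t\le0.51$. By \eqref{eq:coords},
\[
0\le y\le0.01+\gamma\bar H_t,\qquad \|\sigma\|\le0.01+3\gamma\bar H_t,\qquad \|b\|+\|c\|\le3\gamma\bar H_t.
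\]
Thus $\|(w_t,\xi_t)\|\le0.7+7\gamma\bar H_t$. If the projection is active in the step that produces $w_t$, this norm is $1$ and $\gamma\bar H_t\ge1/25$. Otherwise $\bar H_t=\bar H_{t-1}+\eta_{t-1}/100$ for $t\ge2$. Induction from $\bar H_1=0$ yields
\begin{equation}\label{eq:H}
\gamma\bar H_t\ge\min\Big\{\frac\gamma{100}\sum_{s=1}^{t-1}\eta_s,\frac1{25}\Big\}\ge\frac1{16000}\min\Big\{\frac1{\sqrt T}\sum_{s=1}^{t-1}\eta_s,1\Big\}.
\end{equation}

\paragraph{The risk of the output.}
Let $(\hat w,\hat\xi)$ be the output. Then $\hat w$ has the form \eqref{eq:coords} with $h_0\le0.01$ and $H=\hat H:=\sum_tq_t\bar H_t$. By \eqref{eq:kappa}, $\gamma\le\kappa/160$. So on $\mathcal E$, Lemma~\ref{lem:risk} gives
\[
F(\hat w)\ge\frac{\kappa\gamma\hat H}{16}-\gamma(0.01+2\gamma\hat H)\ge\frac{\kappa\gamma\hat H}{20}-0.01\gamma.
\]
At the point with $y=\xi=1/2$ and all other coordinates zero, $100\tilde f$ has risk $-\gamma/2$. The excess risk of the output under $\tilde f$ is therefore at least
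\begin{equation}\label{eq:two}
\frac1{100}\Big(\frac{\kappa\gamma\hat H}{20}+\max\{0,\tfrac12-\hat\xi\}\Big).
\end{equation}
Together with \eqref{eq:H}, this proves \eqref{eq:schedule}.

\paragraph{Constant step size.}
Let $\eta_t=\eta$ and $q_t=1/T$. Since $\min\{(t-1)\eta/\sqrt T,1\}\ge\frac{t-1}T\min\{\eta\sqrt T,1\}$, the first term of \eqref{eq:two} is $\Omega(\kappa\min\{\eta\sqrt T,1\})$ when $T\ge2$. If $\eta\sqrt T>1$, then $T\ge2$ and $1/(\eta T)<1/\sqrt T\le\kappa$, so \eqref{eq:constant} follows.

Suppose that $\eta\sqrt T\le1$, so that $\eta\le\min\{1/(\eta T),1\}$. We have $\xi_t\le\frac12+\frac\eta{100}$ for all $t$, and $\xi_t\le\frac14$ for $t\le t_0:=\min\{T,\lfloor25/\eta\rfloor\}$. As $t_0\ge\min\{T,1/\eta\}$,
\[
\frac12-\hat\xi\ge\frac{t_0}{4T}-\frac\eta{100}\ge\frac15\min\Big\{\frac1{\eta T},1\Big\}.
\]
This supplies the second term of \eqref{eq:constant}. When $T=1$ the right side is $1/5$, which gives the whole bound.\qed

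\appendix

\section{Proof of Lemma~\ref{lem:memory}}\label{app:memory}

We have $m_t=\sum_{s\le t}\pi_{t,s}g_s$, where $\pi_{t,s}=\beta_{s+1}\cdots\beta_t$ and $\pi_{t,t}=1$. The projection in step $t$ multiplies its argument by some $\chi_t\in(0,1]$. Set $\rho_0=1$, $\rho_{t+1}=\chi_t\alpha_t\rho_t$, $h_{t,t}=0$ and
\[
h_{t+1,s}=h_{t,s}+\frac{\eta_t\pi_{t,s}+\eta'_t\one[s=t]}{\alpha_t\rho_t}\qquad(0\le s\le t).
\]
By induction $w_t=-\rho_t\sum_{s<t}h_{t,s}g_s$. The weights never decrease, and $h_{1,0}>0$. For $s\le t-k$ we have $\pi_{t,s}\le\beta^k\pi_{t,s+k}$. Summing over $1\le s\le t-k$ gives $V_{t+1}-V_t\le\beta^k(H_{t+1}-H_t)$, and hence $V_t\le\beta^kH_t$. For $k=\lceil3/(1-\beta)\rceil$ we have $\beta^k\le e^{-3}<1/16$. For $\beta=0$ and $k=1$ we have $V_t=0$.\qed

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

Suppose that $g_0,\dots,g_{t-1}$ have the form \eqref{eq:grads}. Call an index $1\le s<t$ \emph{inner} if $\omega_s=1$. For $1\le r\le t$ define
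\[
M_r=\sum_i\mu_r(i),\qquad \Lambda_r=\sum_{s<r,\ s\text{ inner}}h_{r,s},\qquad G_r=\frac{M_r}p-\min_i\mu_r(i).
\]
Then $M_r\le2H_r$ and $G_r\ge0$. Call the time $r$ \emph{flat} if $G_r\le8\gamma^2H_r$. The counting argument of Section~\ref{sec:overview} takes the following form, which we prove in Appendix~\ref{app:count}.

\begin{lemma}\label{lem:count}
If $t$ is flat and every inner index $s<t$ is flat, then $\Lambda_t\le\frac38H_t$.
\end{lemma}

We prove Lemma~\ref{lem:key} by induction on $t$, together with the claim that every inner index is flat. At $w_0=0$ all terms of both maxima vanish. The oracle selects $-y$ and $0$, so $g_0=-e_y-\gamma\nu$.

Let $t\ge1$. The oracle is invariant under positive scaling, so we may evaluate it at $w=w_t/\rho_t$. This point is given by \eqref{eq:coords} with $h_s=h_{t,s}$, and we drop the subscript $t$ from $H,\Lambda,\mu,M,G$. Note that $h_0,H\ge0$ and $h_0+H>0$.

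\paragraph{The term $\phi$ contributes nothing.}
A nonzero example $z$ of the sample lies in $A$, so every $B\not\ni z$ differs from $A$. By \eqref{eq:code}, $\ip{u_B^*}{c}\le-\gamma H/4\le0$. The oracle therefore selects the term $0$.

\paragraph{The sample is decoded correctly.}
By \eqref{eq:coords} and the bounds on $\nu$, we have $\sigma(j)>0$ for $j\in A$ and $\sigma(j)<0$ for $j\notin A$. Hence
\begin{equation}\label{eq:decode}
r_B(w)<r_A(w)\qquad(B\ne A).
\end{equation}
Also $y>0$ and $\theta x=\theta^2H\le\gamma H/16\le y/16$, so
\begin{equation}\label{eq:start}
r_A(w)\ge-(\tfrac1{16}+\gamma)\,y>-y.
\end{equation}

\paragraph{The terms of $A$ attain the maximum.}
Substituting \eqref{eq:coords}, and noting that $\bar a=0$, we get
\[
\ell_{B,i,\omega}(w)=\ip{u_B}{u_A}\,P_{i,\omega}+r_B(w),
\]
where
\[
P_{i,1}=\Big(\frac Mp-\mu(i)\Big)+\gamma^2(3H-8\Lambda),\qquad
P_{i,2}=2\Big(\frac Mp-\mu(i)\Big)-\gamma^2(5H-8\Lambda).
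\]
For each $\omega$, the maximum over $i$ is attained exactly at the columns of least load. The two maxima are
\[
P_1=G+\gamma^2(3H-8\Lambda),\qquad P_2=2G-\gamma^2(5H-8\Lambda).
\]
If $t$ is flat, Lemma~\ref{lem:count} gives $P_1\ge0$. If $t$ is not flat, then $G>8\gamma^2H$, so $P_2>0$ and
\begin{equation}\label{eq:outer}
P_2-P_1=G-8\gamma^2H+16\gamma^2\Lambda>0.
\end{equation}
In both cases $P=\max\{P_1,P_2\}\ge0$. The largest term with $B=A$ has value $P+r_A(w)$, which exceeds $-y$ by \eqref{eq:start}. For $B\ne A$, the bounds $0\le\ip{u_B}{u_A}\le1$ and $P\ge0$, together with \eqref{eq:decode}, give
\[
\ell_{B,i,\omega}(w)\le P+r_B(w)<P+r_A(w).
\]
So every maximizing term of $\psi$ is some $\ell_{A,i,\omega}$ with $i$ of least load. By \eqref{eq:outer} it can be inner only if $t$ is flat. Since $\psi$ does not depend on $z$, the oracle selects the same term for all examples. This gives \eqref{eq:grads} at time $t$ and completes the induction.\qed

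\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

All indices $s$ in this proof are at least $1$. Put $\delta=8p\gamma^2=0.015\,k/T\le0.015$. We first collect three estimates.

At a flat time $r$, every column has load at least $M_r/p-8\gamma^2H_r$. Let $K\subseteq[p]$ and write $\mu_r(K)=\sum_{i\in K}\mu_r(i)$. Summing the lower bound over $K$, and then over its complement, gives
\begin{equation}\label{eq:flat}
\Big|\mu_r(K)-\frac{|K|}pM_r\Big|\le\delta H_r.
\end{equation}
Next, for $r\le r'\le t$ the definition of $V$ gives
\begin{equation}\label{eq:var}
\sum_{s\le r-k}|h_{r',s}-h_{r,s}|\le V_{r'}-V_r.
\end{equation}
Finally,
\begin{equation}\label{eq:mono}
H_r\le2H_t\qquad\text{for every flat }r\le t.
\end{equation}
Indeed, the indices $r-k<s<r$ occupy at most $k$ columns. By \eqref{eq:flat}, their total weight at time $r$ is at most $(2k/p+\delta)H_r\le H_r/4$. By \eqref{eq:var}, the other indices have total weight at most $H_t+V_t\le\frac{17}{16}H_t$ at time $r$. So $\frac34H_r\le\frac{17}{16}H_t$, which implies \eqref{eq:mono}.

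\paragraph{A potential.}
We track the load of the inner indices together with that of the recent indices, whose weights can still be changed freely. Let
\[
I_r=\{s<r:\ s\text{ is inner, or }s>r-k\},\qquad \Phi_r=\sum_{s\in I_r}\omega_sh_{r,s}.
\]
Then $\Lambda_r\le\Phi_r$. Time $1$ is flat, and $\Phi_1=M_1=V_1=0$. List the flat times in $[1,t]$, keep every $k$-th one starting with $1$, and also keep $t$. This gives flat times $1=r_0<\dots<r_J=t$ with $J\le\lceil T/k\rceil\le2T/k$. Each interval $[r_j,r_{j+1})$ contains at most $k$ flat times, and hence at most $k$ inner indices.

\paragraph{One interval.}
Fix $r=r_j$ and $r'=r_{j+1}$. Call $s$ \emph{early} if $s\le r-k$, and \emph{late} otherwise. A late element of $I_{r'}$ lies in $(r-k,r)$, or is an inner index in $[r,r')$, or lies in $(r'-k,r')$. There are at most $3k$ such indices. Choose a set $K$ of exactly $3k$ columns that contains all their columns. We compare $\Phi_{r'}-\mu_{r'}(K)$ with $\Phi_r-\mu_r(K)$, one index at a time.
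\begin{itemize}
\item A late index contributes at most $0$ to $\Phi_{r'}-\mu_{r'}(K)$, because its column is in $K$ whenever it belongs to $I_{r'}$.
\item A late index contributes at least $0$ to $\Phi_r-\mu_r(K)$, because every late $s<r$ belongs to $I_r$.
\item At both times, an early index contributes its current weight times the same coefficient $\omega_s(\one[s\text{ inner}]-\one[i_s\in K])$, which lies in $[-2,2]$.
\end{itemize}
We apply \eqref{eq:var} to the early indices, and then \eqref{eq:flat} and \eqref{eq:mono} with $|K|/p=1/16$:
\begin{align*}
\Phi_{r'}-\Phi_r&\le\mu_{r'}(K)-\mu_r(K)+2(V_{r'}-V_r)\\
&\le\tfrac1{16}(M_{r'}-M_r)+4\delta H_t+2(V_{r'}-V_r).
\end{align*}

\paragraph{Summing up.}
Add these inequalities over the $J$ intervals. Since $M_t\le2H_t$, $4\delta J\le0.12$ and $V_t\le H_t/16$,
\[
\Lambda_t\le\Phi_t\le\tfrac1{16}M_t+4\delta JH_t+2V_t\le\big(\tfrac18+0.12+\tfrac18\big)H_t\le\tfrac38H_t.
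\]
This proves the lemma.\qed

\end{document}
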